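\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tl}{\tilde{\lambda}}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1:}}

\title{Stable Payoffs in Constant Sum Erlang-B Games:\\
An Exact Solution under Restricted Blocking\\ with Perfect Anticipation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Three or more Erlang-B providers with identical servers form coalitions and
compete for a market of fixed size. Singhal, Kavitha and Nair showed that only
duopolies withstand mergers and splits by pessimistic providers who know the
current payoffs (the RB-PA rule). They also gave sufficient conditions for
payoffs that are nearly proportional to capacity to be stable. We determine
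all RB-PA stable configurations, for arbitrary capacities and every market
size. A duopoly has a stable payoff vector if and only if the marginal
contributions of the members of its larger coalition add up to at least the
value of that coalition. In that case a capped proportional division is
stable, and the stable divisions of each coalition form the core of an
explicit convex game. We also identify, from server counts alone, the
duopolies that can be stabilised at every market size, and we give a
reallocation policy under which the random RB-PA dynamics stops almost surely.
The proofs rest on showing that a duopolist's market share is convex in its
capacity up to half of the total capacity, and concave thereafter.
\end{abstract}

\section{Introduction}

A large pool of servers carries more traffic per server than a small one at
the same blocking probability \cite{SW}. When customers are free to move,
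providers can therefore take business from their rivals by joining forces.
Whether such an alliance lasts depends on how its revenue is divided, since
any group of members that is paid too little can leave and compete on its own.

Singhal, Kavitha and Nair \cite{SKN} modelled this situation as a constant sum
game between Erlang-B systems. Their basic notion of stability is the RB-PA
(Restricted Blocking--Perfect Anticipation) rule, under which a partition and
a payoff vector can be challenged by any merger or split. Their theorem for
this rule \cite[Theorem~5]{SKN} says that only duopolies can be stable, and
that certain duopolies are stable under payoffs at or near the division
proportional to capacity. They asked which other payoffs are stable, and left
open how payoffs should be reallocated so that the RB-PA dynamics stops. Their
later paper \cite{SKN2} shows that nothing is stable when arbitrary coalitions
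may block, and describes stable duopolies in the heavy and light traffic
limits. We know of no earlier description of the RB-PA stable configurations
at a general market size.

Proportional payoffs are governed by a single quantity, the arrival rate per
server. General payoffs are not. A coalition with $p$ members must satisfy
$2^p-2$ inequalities, and the cooperative game they define need not be convex,
because a provider adds little to a group that is very small or already
dominant. We solve this system of inequalities exactly. The paper makes four
contributions, all for $n\ge3$ providers with identical servers.

\smallskip\noindent 1. We prove that the market share of a duopolist holding
$k$ of the $N$ servers is strictly convex for $k\le N/2$ and strictly concave
for $k\ge N/2$, at every market size (Theorem~\ref{thm:shape}). Classical
convexity results for the Erlang formula \cite{JvD,Harel} concern one system.
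Here two systems are coupled, and their common blocking probability changes
with $k$.

\smallskip\noindent 2. We replace the sufficient conditions of
\cite[Theorem~5]{SKN} by a complete description of the RB-PA stable
configurations (Theorem~\ref{thm:main}). One inequality decides whether a
duopoly has a stable payoff vector, and $2n$ inequalities decide whether a
given vector is stable. One explicit sharing rule is stable whenever any rule
is.

\smallskip\noindent 3. We give a reallocation policy under which the random
RB-PA dynamics reaches a stable configuration almost surely, from every
initial state and at every market size (Theorem~\ref{thm:dyn}).

\smallskip\noindent 4. We show that a duopoly has an RB-PA stable payoff
vector at every market size exactly when its larger coalition, stripped of its
two largest members, has no more servers than the rival
(Theorem~\ref{thm:all}). In light traffic, this class can be exponentially
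larger than the one that proportional payoffs stabilise.

\section{Model and Preliminaries}

The model and the stability rule in this section are those of \cite{SKN}.
The new result is Theorem~\ref{thm:shape}.

\subsection{System model}

The providers form the set $\N=\{1,\dots,n\}$, with $n\ge3$. Provider $i$ owns
$N_i\ge1$ servers, and all servers are identical. Write
$N_S=\sum_{i\in S}N_i$ and $N=N_\N$. Requests arrive in a Poisson stream of
rate $\Lambda>0$, and time is scaled so that the mean job size is one. The
providers arrange themselves into a partition $\P$ of $\N$, which is a
\emph{duopoly} if $|\P|=2$. Each coalition $C\in\P$ runs one loss system with
$N_C$ servers. With $k$ servers and offered load $a$, the blocking probability
is $1/R(k,a)$, where
\begin{equation}\label{eq:R}
R(k,a)=\int_0^\infty e^{-x}\Big(1+\frac xa\Big)^k dx .
\end{equation}
This is Erlang's formula when $k$ is an integer, and its standard continuation
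for real $k>0$ \cite{Jag}.

\subsection{User behavior: Wardrop equilibrium}

The arrival rates $(\lambda^\P_C,\ C\in\P)$ are the unique positive numbers
that sum to $\Lambda$ and equalise the blocking probabilities of the
coalitions \cite[Theorem~1]{SKN}. In a duopoly, the coalition with $k$ servers
thus receives the rate $\lambda(k)\in(0,\Lambda)$ determined by
\begin{equation}\label{eq:WE}
R\big(k,\lambda(k)\big)=R\big(N-k,\Lambda-\lambda(k)\big).
\end{equation}
We use \eqref{eq:WE} for all real $k\in(0,N)$, and set $\lambda(0)=0$ and
$\lambda(N)=\Lambda$. By construction,
\begin{equation}\label{eq:sym}
\lambda(k)+\lambda(N-k)=\Lambda .
\end{equation}

\begin{theorem}\label{thm:shape}
For every $N$ and every $\Lambda>0$, the function $\lambda$ is continuous and
strictly increasing on $[0,N]$, and smooth on $(0,N)$. It satisfies
$\lambda''>0$ on $(0,N/2)$ and $\lambda''<0$ on $(N/2,N)$.
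\end{theorem}
\noindent\textbf{Proof:} See Appendix A. \eop

We record three consequences. First, the rate per server $\Psi(k)=\lambda(k)/k$
is strictly increasing on $(0,N/2]$, and hence, by \eqref{eq:sym},
$\Psi(k)\ge\Lambda/N=\Psi(N/2)$ for $k\ge N/2$. Second, since
$\lambda'(x)=\lambda'(N-x)$,
\begin{equation}\label{eq:slope}
\lambda'(x)\le\lambda'(y)\qquad\text{if } 0<x\le y\le N-x .
\end{equation}
Third, for $z\ge0$,
\begin{equation}\label{eq:exch}
\lambda(p+z)-\lambda(p)\le\lambda(q+z)-\lambda(q)
\qquad\text{if } 0\le p\le q \text{ and } p+q+z\le N .
\end{equation}
Indeed, $x\mapsto\lambda(x+z)-\lambda(x)$ is symmetric about $(N-z)/2$ by
\eqref{eq:sym}, it is nondecreasing to the left of that point by
\eqref{eq:slope}, and $q$ lies between $p$ and its mirror image $N-z-p$.

\subsection{Coalition formation game: Preliminaries}

For a vector $\Phi=(\phi_i)$, write $\phi(S)=\sum_{i\in S}\phi_i$. A
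\emph{configuration} is a pair $(\P,\Phi)$ with $\Phi\in\mathbb R_+^n$ and
$\phi(C)=\lambda_C^\P$ for all $C\in\P$. A \emph{merger} is a union of two or
more coalitions of $\P$. A \emph{split} is a nonempty proper subset of one
coalition. Under the RB-PA rule, a merger or split $Q$ \emph{blocks}
$(\P,\Phi)$ if
\[
\underline\lambda_Q:=\min_{\P':\,Q\in\P'}\lambda_Q^{\P'}>\phi(Q).
\]
Throughout the paper, \emph{stable} means that no merger or split blocks in
this sense. We call $\P$ \emph{stabilisable} if $(\P,\Phi)$ is stable for some
$\Phi$. The next lemma restates facts from \cite{SKN}; we include a proof for
completeness.

\begin{lemma}\label{lem:basic}
(i) If $C\in\P$, then $\lambda_C^\P\ge\lambda(N_C)$, and the inequality is
strict when $|\P|\ge3$. Consequently $\underline\lambda_Q=\lambda(N_Q)$.

\noindent(ii) If $|\P|\ge3$, the merger of all coalitions but any one blocks
$(\P,\Phi)$. If $|\P|=1$, some split blocks it.

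\noindent(iii) If $|\P|=2$, no merger blocks $(\P,\Phi)$. The configuration is
stable if and only if both $C\in\P$ satisfy
\begin{equation}\label{eq:core}
\phi(S)\ge\lambda(N_S)\qquad\text{for all } S\subseteq C .
\end{equation}
\end{lemma}
\noindent\textbf{Proof:} See Appendix B. \eop

\section{Stable Configurations}

By Lemma~\ref{lem:basic}, it remains to solve \eqref{eq:core}. We first
simplify this system, and then state the main result.

\subsection{Reducing the set of splits}

Let $C$ be either coalition of a duopoly. Put $K=N_C$, and let $m=N-K$ be the
capacity of its rival. The \emph{marginal contribution} of $i\in C$ is
\[
\delta_i:=\lambda(K)-\lambda(K-N_i)=\lambda(m+N_i)-\lambda(m)>0 .
\]
Define $\tl_C$ on $[0,K]$ by following $\lambda$ up to $m$ and its tangent
afterwards:
\[
\tl_C(x)=\begin{cases}\lambda(x), & x\le m,\\
\lambda(m)+\lambda'(m)(x-m), & x>m.\end{cases}
\]
As $\min\{K,m\}\le N/2$, Theorem~\ref{thm:shape} shows that $\tl_C$ is convex.
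By \eqref{eq:slope}, $\lambda-\tl_C$ is nondecreasing on $[0,K]$. Therefore
$\tl_C\le\lambda$, and
\begin{equation}\label{eq:marg}
\tl_C(x+N_i)-\tl_C(x)\le\tl_C(K)-\tl_C(K-N_i)\le\delta_i
\qquad(0\le x\le K-N_i).
\end{equation}

\begin{lemma}\label{lem:reduce}
Let $(\phi_i)_{i\in C}$ satisfy $\phi(C)=\lambda(K)$.

\noindent(i) Condition \eqref{eq:core} holds if and only if
$\phi_i\le\delta_i$ for all $i\in C$ and
\begin{equation}\label{eq:lower}
\phi(S)\ge\tl_C(N_S)\qquad\text{for all } S\subseteq C .
\end{equation}
(ii) Let $T_1,\dots,T_p$ partition $C$, with $\phi_i/N_i=\rho_j$ for
$i\in T_j$ and $\rho_1\le\dots\le\rho_p$. If each
$U_j=T_1\cup\dots\cup T_j$ satisfies $\phi(U_j)\ge\lambda(N_{U_j})$, then
\eqref{eq:lower} holds.
\end{lemma}
\noindent\textbf{Proof:} See Appendix B. \eop

\subsection{Stable configurations under RB-PA}

Recall that a game $w$ with $w(\emptyset)=0$ is \emph{convex} if
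$w(S)+w(T)\le w(S\cup T)+w(S\cap T)$ for all $S,T\subseteq C$. Its \emph{core}
consists of the vectors with $\phi(C)=w(C)$ and $\phi(S)\ge w(S)$ for all $S$.

\begin{theorem}\label{thm:main}
Let $n\ge3$ and $\Lambda>0$, and let $\P=\{C_1,C_2\}$ be a duopoly with
$N_{C_1}\ge N_{C_2}$. The following hold under the RB-PA rule.

\smallskip\noindent(i) $\P$ is stabilisable if and only if
\begin{equation}\label{eq:crit}
\sum_{i\in C_1}\delta_i\ \ge\ \lambda(N_{C_1}).
\end{equation}
(ii) If \eqref{eq:crit} holds, there are numbers $\theta_{C_1},\theta_{C_2}$
for which the capped proportional payoffs
\begin{equation}\label{eq:cap}
\phi_i=\min\{\theta_CN_i,\ \delta_i\},\qquad i\in C\in\P,
\end{equation}
satisfy $\phi(C)=\lambda(N_C)$ for both coalitions. The resulting
configuration is stable.

\smallskip\noindent(iii) Given a configuration $(\P,\Phi)$, list the members
of each coalition in nondecreasing order of $\phi_i/N_i$, breaking ties
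arbitrarily. The configuration is stable if and only if $\phi_i\le\delta_i$
for all $i$, and $\phi(U)\ge\lambda(N_U)$ for every initial segment $U$ of
either list.

\smallskip\noindent(iv) If \eqref{eq:crit} holds, then for both $C\in\P$ the
game
\[
w_C(S)=\max\big\{\tl_C(N_S),\ \lambda(N_C)-\delta(C\setminus S)\big\},
\qquad S\subseteq C,
\]
is convex. The set of stable payoff vectors is the product of the cores of
$w_{C_1}$ and $w_{C_2}$.
\end{theorem}
\noindent\textbf{Proof:} See Appendix B. \eop

Together with Lemma~\ref{lem:basic}(ii), the theorem lists every stable
configuration. Part (iii) says that only two kinds of threat matter: a
coalition may expel one overpaid member, or its worst paid members may leave
together. Part (iv) gives the extreme stable payoffs, since the vertices of
the core of a convex game are its marginal vectors \cite{Shapley}. These are
obtained by ordering the members and paying each the increase in $w_C$ when it
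joins its predecessors.

Part (ii) answers the question of \cite{SKN} about other natural payoffs. Rule
\eqref{eq:cap} coincides with proportional division whenever the latter is
stable, and it fails only when every division fails. It is the weighted
constrained equal awards rule of the rationing literature \cite{Thomson}, with
the marginal contributions as claims.

Condition \eqref{eq:crit} is necessary for a nonempty core in any game. It is
known to be sufficient for games with almost diminishing marginal
contributions \cite{LLL}, and for $3$-distant convex games \cite{BHIM}, in
which marginal contributions cannot fall when a coalition gains two or more
players. Our games generally lie in neither class, since their marginal
contributions first rise and then fall.

Nor would it be enough to know that $\Psi$ rises and then falls. Take $N=9$,
and replace $\lambda(0),\dots,\lambda(9)$ by
$0,1,6,10,20,34,44,48,53,54$. This sequence satisfies \eqref{eq:sym}, and its
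$\Psi$ has a single peak. A coalition with capacities $(4,1,1,1,1)$ has
$\delta=(33,5,5,5,5)$, so \eqref{eq:crit} holds with equality and $\delta$ is
the only candidate payoff. But the large member and two small ones receive
$43<44$, and so they block.

\section{Dynamic coalition formation game}

Consider the random dynamics of \cite{SKN} under the RB-PA rule. While the
configuration $(\P,\Phi)$ is unstable, a blocking merger or split $Q$ is drawn
uniformly at random. A merger replaces its constituents by $Q$, and a split of
$C$ replaces $C$ by $Q$ and $C\setminus Q$. Call the new partition $\P'$.

\medskip\noindent\textbf{Reallocation policy:} The movers keep their old
payoffs and share their gain in proportion to capacity. Every other coalition
divides its new value proportionally:
\begin{equation}\label{eq:policy}
\phi_i'=\phi_i+\frac{N_i}{N_Q}\big(\lambda_Q^{\P'}-\phi(Q)\big)\quad(i\in Q),
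\qquad
\phi_i'=\frac{N_i}{N_C}\lambda_C^{\P'}\quad(i\in C\in\P',\ C\ne Q).
\end{equation}
Every mover gains strictly, because
$\lambda_Q^{\P'}\ge\underline\lambda_Q>\phi(Q)$.

\begin{theorem}\label{thm:dyn}
Let $n\ge3$ and $\Lambda>0$. From any initial configuration, the RB-PA
dynamics with policy \eqref{eq:policy} stops at a stable configuration with
probability one. The number $\sigma$ of moves satisfies
$\Pr(\sigma>2Nj)\le(1-2^{-2nN})^j$ for all integers $j\ge1$.
\end{theorem}
\noindent\textbf{Proof:} We construct a path of fewer than $2N$ moves from any
configuration to a stable one. The device of following a split by a merger
comes from the proof of \cite[Theorem~6]{SKN}, which concerns a different
blocking rule. Here we must also control the payoffs along the path.

By Lemma~\ref{lem:basic}(ii), a duopoly can be reached in at most one move. If
the configuration reached is unstable, some split $Q$ blocks it. Let $Q$
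leave, which gives a partition $\{Q,T_1,T_2\}$. Then let $T_1$ and $T_2$ merge
into $M$, as Lemma~\ref{lem:basic}(ii) permits. Call this a \emph{double move
by $Q$}.

After the double move, each $i\in Q$ receives $N_i\Psi(N_Q)$. The ratio
$\phi_i/N_i$ is constant on $T_1$ and on $T_2$. Also
$\phi(T_l)\ge\lambda(N_{T_l})$ for $l=1,2$, since this held before the merger
by Lemma~\ref{lem:basic}(i), and the merger raised these payoffs. As
$\phi(M)=\lambda(N_M)$, Lemma~\ref{lem:reduce}(ii) gives \eqref{eq:lower} for
$M$. The rival of $M$ has $N_Q$ servers, so no subset of $M$ with at most
$N_Q$ servers blocks.

Suppose a split $Q'$ blocks the new configuration. We claim that
$\Psi(N_{Q'})>\Psi(N_Q)$. If $Q'\subset Q$, this is the blocking inequality
divided by $N_{Q'}$. If $Q'\subset M$, then $N_Q<N_{Q'}<N-N_Q$. In particular
$N_Q<N/2$, and the claim follows from the properties of $\Psi$ noted after
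Theorem~\ref{thm:shape}.

Successive double moves are therefore made by coalitions of distinct
capacities. At most $N-1$ of them can occur before the configuration is
stable, so the path has at most $2N-1$ moves. Each move is drawn with
probability at least $2^{-n}$. Thus, whatever the past, the process stops
within the next $2N$ moves with probability at least $2^{-2nN}$. \eop

\section{Stable 2-partitions}

Condition \eqref{eq:crit} depends on $\Lambda$. The duopolies that meet it for
all $\Lambda$ can be recognised without evaluating the Erlang formula.

\begin{theorem}\label{thm:all}
Let $n\ge3$, and let $\P=\{C_1,C_2\}$ with $N_{C_1}\ge N_{C_2}$. Let $s$ be
the number of servers left in $C_1$ when its two largest members are removed,
with $s=0$ if $|C_1|\le2$. The following hold under the RB-PA rule.

\noindent(i) If $s\le N_{C_2}$, then $\P$ is stabilisable for every
$\Lambda>0$.

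\noindent(ii) If $s>N_{C_2}$, there is $\Lambda_0>0$ such that $\P$ is not
stabilisable for any $\Lambda<\Lambda_0$.
\end{theorem}
\noindent\textbf{Proof:} See Appendix B. \eop

In particular, a duopoly that is stabilisable in arbitrarily light traffic is
stabilisable at every market size.

\section{Examples}

One of the systems simulated in \cite{SKN} has capacities $(9,7,6,5,3)$. By
Theorem~\ref{thm:all}, eleven of its fifteen duopolies are stabilisable at
every market size. The four exceptions are those in which the provider with
$7$, $6$, $5$ or $3$ servers stands alone. This corrects the necessity claim
of \cite[Lemma~3]{SKN}, which in light traffic would allow only the three
duopolies with $N_{C_1}\in\{15,16\}$.

Next let $n\ge4$, $N_1=n-2$ and $N_2=\dots=N_n=1$. Consider a duopoly in which
provider~$1$ has $j$ partners. The condition $s\le N_{C_2}$ holds exactly when
$j\le n/2$. Hence at least $2^{n-2}$ duopolies are stable under rule
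\eqref{eq:cap} at every market size. Now suppose $j\ge2$. A partner $i$ of
provider~$1$ has $\delta_i\le\lambda(n-2)$, which is $o(\Lambda)$ as
$\Lambda\to0$ by \eqref{eq:light} below, whereas its proportional payoff is at
least $\Lambda/N$. In light traffic, proportional payoffs can therefore
stabilise only the $n$ duopolies with $j\le1$.

\section{Conclusions}

The convex--concave shape of the market share determines all RB-PA stable
configurations of the constant sum Erlang-B game. It yields a single test for
stabilisability, a sharing rule that works whenever the test is passed, and a
reallocation policy under which the dynamics stops. Two questions remain open.
For a duopoly with $s>N_{C_2}$, we have not shown that \eqref{eq:crit}, once
satisfied, stays satisfied as $\Lambda$ grows. We also do not know whether the
expected stopping time in Theorem~\ref{thm:dyn} is polynomial in $N$.

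\section*{Appendix A: Proof of Theorem \ref{thm:shape}}

We first study the load that $k$ servers can be offered at a given blocking
probability. Each inequality that we need is checked in heavy traffic, and is
then carried to all loads by a linear differential equation. In the last step
we combine these inequalities for the two duopolists.

\medskip\noindent\textit{Step 1: The inverse of the Erlang formula.}
For real $k>0$, the function \eqref{eq:R} has $\partial_aR<0$ and falls from
$\infty$ to $1$ as $a$ increases. So there is a smooth function $A(k,t)$ of
$k,t>0$ with $R(k,A(k,t))=e^t$, and it falls from $\infty$ to $0$ as $t$
increases. For functions of $(k,t)$, a prime denotes $\partial_k$ and a dot
denotes $\partial_t$. Put
\[
c=e^t-1,\qquad r=1-e^{-t}=\frac c{1+c},\qquad I=k-rA .
\]
For integer $k$, $I$ is the mean number of idle servers. Writing
$R=e^aa^{-k}\int_a^\infty e^{-x}x^k\,dx$ gives the classical identity
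$\partial_aR=(1-k/a)R-1$ \cite{Jag}. At $a=A$ it reads
$\partial_a\log R=-I/A$. Hence $0<I<k$ and, using $\dot r=r/c$,
\begin{equation}\label{eq:ode}
\dot A=-\frac AI,\qquad \dot I=(k-I)u,\qquad\text{where } u=\frac1I-\frac1c .
\end{equation}
Define
\[
J=I',\quad E=\frac{kA'}A-1,\quad G=\frac AI,\quad H=\frac{A''}G,\quad
Z=\frac{k-I}{I^2},\quad Y=\frac{Z'}Z,\quad \kappa=-\frac{\dot G}G .
\]
Note that $G,Z>0$. From $rA=k-I$ and $rA'=1-J$ we get
\begin{equation}\label{eq:alg}
E=\frac{I-kJ}{k-I},\qquad
Y=\frac{1-J}{k-I}-\frac{2J}I=\frac{E-J}I,\qquad
H=-\frac{IJ'}{k-I}.
\end{equation}
Since $A'I-AJ=kA'-A=AE$ and $(AE)'=kA''$,
\begin{equation}\label{eq:G}
G'=\frac{AE}{I^2}=\frac{GE}I,\qquad G''=\frac{kA''}{I^2}-\frac{2AEJ}{I^3}.
\end{equation}
Finally, \eqref{eq:ode} and $(k-I)/c=e^{-t}A$ give
\begin{equation}\label{eq:kappa}
\kappa=\frac{1+\dot I}I=\frac k{I^2}-e^{-t}G .
\end{equation}

\medskip\noindent\textit{Step 2: Behavior as $t\to0$.}
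Let $F(k,\tau)=\int_0^\infty e^{-x}(1+\tau x)^k\,dx-1$. Differentiation under
the integral shows that $F$ is $C^\infty$ on $k>0$, $\tau\ge0$, with
$F(k,0)=0$ and $\partial_\tau F>0$. The solution $\tau=1/A$ of $F(k,\tau)=c$
is therefore $C^\infty$ on $k>0$, $c\ge0$, and so is $cA=F(k,\tau)/\tau$. We
have
\[
F(k,\tau)/\tau=k+k(k-1)\tau+k(k-1)(k-2)\tau^2+O(\tau^3).
\]
This gives $\tau=c/k-(k-1)c^2/k^2+O(c^3)$, and then
$cA=k+(k-1)c-(k-1)c^2/k+O(c^3)$. Dividing by $1+c$, we obtain
\[
I=c-\frac{c^2}k+c^3\varepsilon(k,c),
\]
where $\varepsilon$ is $C^\infty$ on $k>0$, $c\ge0$. This expansion may thus
be differentiated in $k$. By \eqref{eq:alg}, as $t\to0$ with $k$ fixed,
\begin{equation}\label{eq:init}
c-I\sim\frac{c^2}k,\quad J\sim\frac{c^2}{k^2},\quad E\sim\frac ck,\quad
Y\sim\frac1k,\quad -E'\sim\frac c{k^2},\quad H\sim\frac{2c^3}{k^4},\quad
-H'\sim\frac{8c^3}{k^5}.
\end{equation}

\medskip\noindent\textit{Step 3: The seven quantities in \eqref{eq:init} are
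positive for all $k,t>0$.}
Suppose that $y(t)>0$ for small $t$, and that $\dot y=\alpha(t)y+\beta(t)$ on
$(0,\infty)$ with $\beta>0$. Then $y>0$ throughout, since at a first zero we
would have both $\dot y\le0$ and $\dot y=\beta>0$. We apply this remark seven
times, each time for all $k>0$. The term $\beta$ is shown in square brackets,
and it is positive by the preceding items.

\begin{enumerate}
\item By \eqref{eq:ode},
$\partial_t(c-I)=-\frac{k-I}{cI}(c-I)+[1+c]$.
Hence $I<c$, so $u>0$ and $\dot I>0$.

\item Differentiating the equation for $\dot I$ in $k$ gives
$\dot J=-(u+Z)J+[u]$. Hence $J>0$.

\item We have $E=k(\log A)'-1$ and $\partial_t\log A=-1/I$, so
$\dot E=kJ/I^2$. By \eqref{eq:alg}, this is $\dot E=-ZE+[1/I]$.
Hence $E>0$, and so $A'>0$ and $G'>0$.

\item By \eqref{eq:ode}, $\partial_t\log Z=-u-2Z(1-I/c)$. Differentiating in
$k$,
\[
\dot Y=-2Z\Big(1-\frac Ic\Big)Y+\Big[\frac J{I^2}+\frac{2ZJ}c\Big].
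\]
Hence $Y>0$. By \eqref{eq:alg}, this means $J<E$.

\item Differentiating the equation of item 3 in $k$,
\[
\partial_t(-E')=-Z(-E')+\Big[\frac J{I^2}+ZYE\Big].
\]
Hence $E'<0$.

\item Since $\dot A=-G$, we have $\dot H=-G''/G+\kappa H$. By \eqref{eq:G} and
\eqref{eq:kappa}, this is
\[
\dot H=-e^{-t}GH+\Big[\frac{2EJ}{I^2}\Big].
\]
Hence $H>0$, so $A''>0$ and $J'<0$.

\item Differentiating the equation of item 6 in $k$,
\[
\partial_t(-H')=-e^{-t}G(-H')
+\Big[e^{-t}G'H-2\Big(\frac{EJ}{I^2}\Big)'\Big].
\]
The bracket is positive because $E$, $J$ and $1/I$ are positive and decreasing
in $k$. Hence $H'<0$.
\end{enumerate}
Item 1 and \eqref{eq:kappa} also give $0<\kappa<k/I^2$.

\medskip\noindent\textit{Step 4: The duopoly.}
For $0<k<N$, let $t(k)$ be the unique solution of $A(k,t)+A(N-k,t)=\Lambda$.
It is smooth because $\dot A<0$, and
\begin{equation}\label{eq:two}
\lambda(k)=A(k,t(k)),\qquad \Lambda-\lambda(k)=A(N-k,t(k)).
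\end{equation}
Fix $k<N/2$, and put $k_1=k$ and $k_2=N-k$. A subscript $j\in\{1,2\}$ denotes
evaluation at $(k_j,t(k))$. Since $A''>0$,
\[
h:=-\frac{dt}{dk}=\frac{A_2'-A_1'}{G_1+G_2}>0 .
\]
Differentiate both equations in \eqref{eq:two} twice, using $\dot A=-G$,
$\dot A'=-GE/I$ and $\ddot A=\kappa G$. This gives
\[
\frac{\lambda''(k)}{G_1}=H_1+\frac{2hE_1}{I_1}+\kappa_1h^2-\frac{d^2t}{dk^2},
\qquad
-\frac{\lambda''(k)}{G_2}=H_2-\frac{2hE_2}{I_2}+\kappa_2h^2-\frac{d^2t}{dk^2}.
\]
Subtracting,
\begin{equation}\label{eq:second}
\Big(\frac1{G_1}+\frac1{G_2}\Big)\lambda''(k)
=(H_1-H_2)+\kappa_1h^2
+h\Big(\frac{2E_1}{I_1}+\frac{2E_2}{I_2}-h\kappa_2\Big).
\end{equation}
The first two terms are positive by Step 3. For the third, note that
$k_2A_2'/A_2=1+E_2$. Also $I_2>0$ gives $k_2/A_2>r$, so
$k_2A_1'/A_2>rA_1'=1-J_1$. Therefore
\[
h\kappa_2<\frac{A_2'-A_1'}{G_2}\cdot\frac{k_2}{I_2^2}
=\frac1{I_2}\cdot\frac{k_2(A_2'-A_1')}{A_2}
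<\frac{E_2+J_1}{I_2}<\frac{E_2}{I_2}+\frac{E_1}{I_1},
\]
where the last inequality uses $J_1<E_1$ and $I_1<I_2$. So the third term in
\eqref{eq:second} is positive too, and $\lambda''(k)>0$.

As $h>0$, we have $t(k)\ge t(N/2)$ for $k\le N/2$. Then $I>0$ gives
$0<\lambda(k)<k/(1-e^{-t(N/2)})$, so $\lambda$ is continuous at $0$. On
$[0,N/2]$ it is convex, vanishes at $0$ and is positive elsewhere, so it is
strictly increasing there. The statements about $[N/2,N]$ follow from
\eqref{eq:sym}. \eop

\section*{Appendix B: Rest of the proofs}

\pf{Proof of Lemma \ref{lem:basic}}
(i) Equality holds by definition when $|\P|\le2$. Let $|\P|\ge3$, and let
$e^{-t}$ be the common blocking probability, so that $\lambda_D^\P=A(N_D,t)$
for all $D\in\P$. Since $E>0$, the ratio $A(k,t)/k$ is strictly increasing in
$k$, and so $A(\cdot,t)$ is strictly superadditive. Thus
\[
\Lambda=\sum_{D\in\P}A(N_D,t)<A(N_C,t)+A(N-N_C,t).
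\]
It follows that $t<t(N_C)$, and hence $\lambda_C^\P=A(N_C,t)>\lambda(N_C)$.

(ii) Let $|\P|\ge3$, $D\in\P$ and $Q=\N\setminus D$. Then
$\lambda(N_Q)=\Lambda-\lambda(N_D)>\Lambda-\lambda_D^\P=\phi(Q)$, so $Q$
blocks. Now let $|\P|=1$. If neither $\{i\}$ nor $\N\setminus\{i\}$ blocks,
then $\phi_i=\lambda(N_i)$ by \eqref{eq:sym}. This cannot hold for all $i$,
because part (i), applied to the partition into $n\ge3$ singletons, gives
$\sum_i\lambda(N_i)<\Lambda$.

(iii) The only merger is $\N$, and $\underline\lambda_\N=\Lambda=\phi(\N)$.
By part (i), condition \eqref{eq:core} says that no split blocks. \eop

\pf{Proof of Lemma \ref{lem:reduce}}
(i) Assume \eqref{eq:core}. Taking $S=C\setminus\{i\}$ gives
$\phi_i\le\delta_i$, and $\tl_C\le\lambda$ gives \eqref{eq:lower}.

Conversely, assume these two conditions, and let $S\subseteq C$. If
$N_S\le m$, then $\phi(S)\ge\tl_C(N_S)=\lambda(N_S)$. If $N_S>m$, add the
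members of $C\setminus S$ to $S$ one at a time. When $i$ joins a set with $q$
servers, we have $q\ge m$ and $m+q+N_i\le m+K=N$. So \eqref{eq:exch} gives
\[
\lambda(q+N_i)-\lambda(q)\ge\lambda(m+N_i)-\lambda(m)=\delta_i\ge\phi_i .
\]
Summing over $i\in C\setminus S$ yields
$\lambda(K)-\lambda(N_S)\ge\phi(C\setminus S)$, that is,
$\phi(S)\ge\lambda(N_S)$.

(ii) Put $U_0=\emptyset$, and let $L$ be the piecewise linear function on
$[0,K]$ through the points $(N_{U_j},\phi(U_j))$, $0\le j\le p$. Give each
server of provider $i$ the price $\phi_i/N_i$. For integer $x$, $L(x)$ is the
total price of the $x$ cheapest servers, so $\phi(S)\ge L(N_S)$ for all $S$.
At each breakpoint, $L\ge\lambda\ge\tl_C$. Between breakpoints, $L$ is linear
and $\tl_C$ is convex. Hence $L\ge\tl_C$ on $[0,K]$. \eop

\pf{Proof of Theorem \ref{thm:main}}
\textit{Parts (i) and (ii).} A stable vector has $\phi_i\le\delta_i$ by
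Lemmas \ref{lem:basic}(iii) and \ref{lem:reduce}(i). Summing over $C_1$ gives
\eqref{eq:crit}.

Conversely, assume \eqref{eq:crit}. Let $C\in\P$ and $K=N_C$, and put
$\rho=\tl_C(K)/K$. Convexity and $\tl_C(0)=0$ give $\tl_C(x)\le\rho x$ on
$[0,K]$. Hence \eqref{eq:marg} gives $\delta_i\ge\rho N_i$ for all $i\in C$.
For $C=C_2$ we have $K\le m$, so $\rho K=\lambda(K)$ and
$\delta(C_2)\ge\lambda(N_{C_2})$. Thus $\delta(C)\ge\lambda(K)$ for both
coalitions.

As $\theta$ grows from $0$, the sum $\sum_{i\in C}\min\{\theta N_i,\delta_i\}$
rises continuously from $0$ to $\delta(C)$. It therefore equals $\lambda(K)$
at some $\theta_C$, and $\theta_C\ge\lambda(K)/K\ge\rho$. The vector
\eqref{eq:cap} then satisfies $0<\rho N_i\le\phi_i\le\delta_i$, so
$\phi(S)\ge\rho N_S\ge\tl_C(N_S)$ for all $S\subseteq C$. It is stable by
Lemmas \ref{lem:reduce}(i) and \ref{lem:basic}(iii).

\smallskip\textit{Part (iii).} The listed inequalities are instances of
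\eqref{eq:core}, so they are necessary. If they hold,
Lemma~\ref{lem:reduce}(ii) with singleton blocks gives \eqref{eq:lower}, and
Lemma~\ref{lem:reduce}(i) then gives \eqref{eq:core}.

\smallskip\textit{Part (iv).} Write $w_C=\max\{f,g\}$, with $f(S)=\tl_C(N_S)$
and $g(S)=\lambda(K)-\delta(C\setminus S)$. We have $w_C(\emptyset)=0$ because
$\delta(C)\ge\lambda(K)$, and $w_C(C)=\lambda(K)$ because $\tl_C\le\lambda$.
When $\phi(C)=\lambda(K)$, the inequalities $\phi(S)\ge g(S)$ for all $S$ are
equivalent to $\phi_i\le\delta_i$ for all $i$. By Lemma~\ref{lem:reduce}(i),
the core of $w_C$ is thus the set of divisions of $\lambda(K)$ that satisfy
\eqref{eq:core}. All such divisions are nonnegative.

For convexity we use a standard argument on submodular functions
\cite{Lovasz}. The game $f$ is convex because $\tl_C$ is convex. The function
$g$ satisfies the convexity inequality with equality. By \eqref{eq:marg},
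$g-f$ is nondecreasing under inclusion. Take $S,T\subseteq C$. If the same one
of $f,g$ attains the maximum at both sets, the required inequality is
immediate. Otherwise, say $w_C(S)=f(S)$ and $w_C(T)=g(T)$. Then
\begin{align*}
w_C(S)+w_C(T)&=f(S)+f(T)+(g-f)(T)\\
&\le f(S\cap T)+f(S\cup T)+(g-f)(S\cup T)\\
&=f(S\cap T)+g(S\cup T)\ \le\ w_C(S\cap T)+w_C(S\cup T),
\end{align*}
as required. \eop

\pf{Proof of Theorem \ref{thm:all}}
If $|C_1|=1$, then $s=0$ and \eqref{eq:crit} holds with equality. Otherwise,
let $i_1$ and $i_2$ be the largest and second largest members of $C_1$. Put
$b=N_{i_2}$, $m=N_{C_2}$ and $T=C_1\setminus\{i_1,i_2\}$, so that $N_T=s$.
Since $\delta_{i_1}=\lambda(N_{C_1})-\lambda(s+b)$, condition \eqref{eq:crit}
is equivalent to
\begin{equation}\label{eq:crit2}
\delta_{i_2}+\delta(T)\ge\lambda(s+b).
\end{equation}

(i) Let $s\le m$. As $s+m+b\le N$, inequality \eqref{eq:exch} gives
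\[
\delta_{i_2}=\lambda(m+b)-\lambda(m)\ge\lambda(s+b)-\lambda(s).
\]
Building up $T$ one member at a time and using \eqref{eq:marg} gives
$\delta(T)\ge\tl_{C_1}(s)=\lambda(s)$. The sum of these two inequalities is
\eqref{eq:crit2}.

(ii) We claim that for each integer $1\le k\le N-1$,
\begin{equation}\label{eq:light}
\lambda(k)=\Theta\big(\Lambda^{\max\{1,(N-k)/k\}}\big)
\qquad\text{as }\Lambda\to0 .
\end{equation}
For $k\ge N/2$, this holds because $\Lambda/2\le\lambda(k)\le\Lambda$. For
$k<N/2$, we have $\Lambda-\lambda(k)=\Theta(\Lambda)$. Also
$R(l,a)\sim l!\,a^{-l}$ as $a\to0$, for each integer $l\ge1$. So \eqref{eq:WE}
gives $\lambda(k)^k=\Theta(\Lambda^{N-k})$, which proves the claim.

Now let $s>m$. Every $i\in C_1\setminus\{i_1\}$ has
$\delta_i\le\lambda(m+b)$, so the left side of \eqref{eq:crit2} is at most
$n\lambda(m+b)$. Moreover $m+b<s+b$, and $2(m+b)<m+s+b+N_{i_1}=N$. By
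\eqref{eq:light}, $\lambda(m+b)/\lambda(s+b)\to0$ as $\Lambda\to0$. Hence
\eqref{eq:crit2} fails for all small $\Lambda$. \eop

\end{document}
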